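# Competitive reference governors for online control of constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when hard state and input constraints can be enforced online at a constant multiple of the cost of enforcing them in hindsight. We consider linear systems with convex constraints and bounded disturbances. A reference governor is called competitive if, for every command sequence, its accumulated intervention is within a constant factor of that of the best safe controller chosen in hindsight. We give a necessary and sufficient condition for such a governor to exist. For polytopic constraints, the condition is that the system can be steered back to the interior from every state in the closure of the safely reachable set. The governor that we construct uses no constraint tightening, leaves safe command sequences unchanged, and is incrementally exponentially stable. It yields a constant competitive ratio for constrained online control, and it transfers regret bounds from unconstrained to constrained problems. If the condition fails, a margin $\epsilon$ restores a ratio of order $1/\epsilon$ up to a logarithm. This order is unavoidable for undisturbed polytopic problems with rational data.

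**Keywords:** control of constrained systems, reference governor, safety filter, competitive ratio, online convex optimization

## 1. Introduction

Online convex optimization (OCO) has become a standard tool for controlling linear systems whose costs change over time and are not known in advance. Without constraints, it provides sublinear regret against linear controllers (Agarwal et al., 2019) and general policy classes (Xu, 2026). It also provides constant competitive ratios against the optimal trajectory in hindsight (Goel and Wierman, 2019; Shi et al., 2020; Goel and Hassibi, 2023).

Under hard constraints, the benchmarks are narrower. Li et al. (2021) compare with safe linear controllers. Nonhoff et al. (2023) let an OCO algorithm generate commands and a reference governor make them safe. Their regret against the optimal steady states in a tightened set is linear in the path length of these steady states. Nonhoff et al. (2026) include disturbances, at the price of further tightening and an additive term proportional to $\sum_t\|w_t\|$. These bounds grow linearly in time if the target keeps moving or the disturbances persist, even when the system could follow the target exactly.

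This modular architecture raises a question about the governor alone: how much does it have to change the commands? Reference governors (Garone et al., 2017) and safety filters (Ames et al., 2017; Wabersich and Zeilinger, 2021) minimize the modification at the current time, which can cause undesired dynamics (Mousavi et al., 2026). Autenrieb et al. (2026) study the accumulated intervention, but their suboptimality bound depends on a realized slack and is not uniform. Closest in spirit is the $\mathcal L_2$ anti-windup problem (Teel and Kapoor, 1997; Galeani et al., 2007), in which an unconstrained response is to be recovered under input saturation. For unstable plants, the results known to us require a margin from the limits.

In this work, we compare a causal governor with every robustly safe controller, linear or not, chosen with knowledge of all commands and disturbances. Our main result, Theorem 13, characterizes the systems for which the ratio of the two interventions can be bounded. For polytopic constraints, the only obstruction is a *trapped* state, from which the constraints can be satisfied forever but a return to the interior cannot be guaranteed. In its absence, hard constraints can be replaced online by an exact penalty (Corollary 14). In its presence, Theorem 15 quantifies the loss. To our knowledge, this is the first characterization of constant-competitive control under joint state and input constraints. A scalar example shows that the standard governors and filters do not achieve it.

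Section 2 states the problem, Section 3 constructs the governor, and Section 4 contains the analysis. Examples follow in Section 5 and concluding remarks in Section 6.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B$ is the closed unit ball. For a sequence $a$ and $p\in[1,\infty]$, $\|a\|_{p,T}$ is the $\ell_p$ norm of $(\|a_0\|,\dots,\|a_T\|)$. We write $\oplus$ and $\ominus$ for the Minkowski sum and the Pontryagin difference, $\Pi$ for Euclidean projection, and $(a)_+=\max\{a,0\}$. For $\mathcal G\subseteq\mathbb R^n\times\mathbb R^m$, we set $V_{\mathcal G}(x):=\{v:(x,v)\in\mathcal G\}$ and $\operatorname{pr}\mathcal G:=\{x:V_{\mathcal G}(x)\ne\emptyset\}$. Lipschitz continuity of set-valued maps refers to the Hausdorff distance.

## 2. Setting

The system to be controlled is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0, \tag{1}$$
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, and disturbance $w_t\in\mathcal W$.

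**Assumption 1.** There is a matrix $K$ such that $A_K:=A+BK$ is Schur stable.

After a change of state coordinates, which can be chosen rational, we have $\sigma:=\|A_K\|<1$. With $u_t=v_t+Kx_t$, $z_t:=(x_t,v_t)$, and $F:=[A_K\ \ B]$, the dynamics and constraints take the form
$$x_{t+1}=Fz_t+w_t,\qquad z_t\in\mathcal Z. \tag{2}$$
A *trajectory* is a sequence that obeys the dynamics in (2). Trajectories that are compared or combined are always driven by the same disturbances. If two of them have the same initial state, Young's convolution inequality gives
$$\|z-z'\|_{p,T}\le c_B\|v-v'\|_{p,T},\qquad c_B:=1+\tfrac{\|B\|}{1-\sigma}. \tag{3}$$

**Assumption 2.** The sets $\mathcal Z$ and $\mathcal W$ are compact and convex, $0\in\mathcal W$, and $\mathcal E\times\{0\}\subseteq\operatorname{int}\mathcal Z$, where $\mathcal E$ is the closure of $\bigoplus_{i\ge0}A_K^i\mathcal W$.

Thus, the feedback $K$ alone satisfies the constraints strictly. For $\mathcal W=\{0\}$, this only means $0\in\operatorname{int}\mathcal Z$. For $\mathcal C\subseteq\mathbb R^n$, let
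$$Q(\mathcal C):=\{z\in\mathcal Z:\ Fz+w\in\mathcal C\ \text{ for all }w\in\mathcal W\}.$$

**Definition 3.** A set $\mathcal G$ is *invariant* if $\mathcal G\subseteq Q(\operatorname{pr}\mathcal G)$. The union of all invariant sets is denoted by $\mathcal S$. A trajectory is *safe* if it starts at $x_0=0$ and stays in $\mathcal S$. A state is *visited* if it lies on a safe trajectory for some disturbance sequence. The closure of the set of visited states is $\mathcal X^\star$.

The set $\mathcal S$ is invariant, compact, and convex, since invariance is preserved by unions and closed convex hulls. The states visited at time $t$ form a convex set, which increases with $t$ because the system may rest at the origin. Hence, $\mathcal X^\star$ is convex.

Safe trajectories are exactly the trajectories of causal controllers that satisfy the constraints for all disturbances. Indeed, the pairs that such a controller can produce form an invariant set. Conversely, a controller can follow a given safe trajectory as long as the disturbances agree with it, and remain in $\mathcal S$ otherwise.

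A *governor* receives arbitrary commands $r_t\in\mathbb R^m$. It chooses $v_t$ as a function of $r_0,\dots,r_t$ and $w_0,\dots,w_{t-1}$, such that $z_t\in\mathcal Z$ always holds. Its trajectories are therefore safe. We denote by $\zeta_t=(\xi_t,r_t)$ the *ungoverned* trajectory, given by $\xi_{t+1}=F\zeta_t+w_t$ and $\xi_0=0$.

**Definition 4.** A governor is *$\Gamma$-competitive in $\ell_p$ on $\mathcal G$* if
$$\|v-r\|_{p,T}\le\Gamma\,\|v^*-r\|_{p,T} \tag{4}$$
for all $T$, $r$, $w$, and all trajectories $z^*$ with $x^*_0=0$ and $z^*_0,\dots,z^*_T\in\mathcal G$. It is *transparent on $\mathcal G$* if $\zeta_0,\dots,\zeta_T\in\mathcal G$ implies $v_t=r_t$ for $t\le T$.

Our aim is to achieve (4) on the largest possible benchmark, $\mathcal G=\mathcal S$.

## 3. A reference governor that pursues safe trajectories

### 3.1 Design of the governor

For a small $a>0$, choose a polytope $\mathcal T$ between $\mathcal E\oplus\frac{1+\sigma}{2}a\mathbb B$ and $\mathcal E\oplus a\mathbb B$. Then $0\in\mathcal W\subseteq\mathcal T$ and
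$$\mathcal T':=A_K\mathcal T\oplus\mathcal W\subseteq\operatorname{int}\mathcal T,\qquad\mathcal T\times\{0\}\subseteq\operatorname{int}\mathcal Z. \tag{5}$$
Define $\mathcal C_0:=\mathcal T$, $\mathcal S_{k+1}:=Q(\mathcal C_k)$, and $\mathcal C_{k+1}:=\operatorname{pr}\mathcal S_{k+1}$. These sets are compact, convex, and increasing in $k$. They are polytopes if $\mathcal Z$ is a polytope. Each $\mathcal S_k$ is invariant, so $\mathcal S_k\subseteq\mathcal S$. By dynamic programming, $x\in\mathcal C_k$ if and only if some causal controller steers $x$ into $\mathcal T$ within $k$ steps, for all disturbances and without violating the constraints.

**Definition 5.** A state in $\operatorname{pr}\mathcal S$ is *trapped* if it belongs to no $\mathcal C_k$.

This notion does not depend on $\mathcal T$, since the input $v=0$ leads from any choice of $\mathcal T$ into any other.

Let $D:=\operatorname{diam}\mathcal Z$. By (5), there is $\gamma>0$ with $(\mathcal T\times\{0\})\oplus2\gamma\mathbb B\subseteq\mathcal S_1$. Fix $\lambda\in(\sigma,1)$ so close to one that
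$$\mu:=(\lambda-\sigma)\gamma-(1-\lambda)D>0.$$
We work with compact convex sets $\mathcal G$ that satisfy
$$(\mathcal T\times\{0\})\oplus\gamma\mathbb B\subseteq\mathcal G\subseteq\mathcal Z. \tag{6}$$

The next lemma adapts the convex combination in Nonhoff et al. (2023, Lemma 9) to moving targets. Mixing a target with an interior trajectory, with weight $s_t$, creates a margin proportional to $s_t$. This margin pays for changing $s_t$ at a geometric rate.

**Lemma 6.** Let $\mathcal G$ satisfy (6). On a time interval starting at $\tau$, let $(y_t,q_t)\in\mathcal G$, and let $\phi_{t+1}=A_K\phi_t+w_t$ with $\phi_\tau\in\mathcal T$. Put $f_t:=F(y_t,q_t)+w_t-y_{t+1}$, and let $s_t\in[0,1]$ satisfy
$$\lambda s_t\le s_{t+1}\le s_t/\lambda,\qquad(1-s_t)\|f_t\|\le\mu s_t.$$
Apply $v_t=(1-s_t)q_t$ and set $e_t:=x_t-(1-s_t)y_t-s_t\phi_t$. If $\|e_\tau\|\le\gamma s_\tau$, then $\|e_t\|\le\gamma s_t$ and $z_t\in\mathcal G$ on the whole interval.

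*Proof.* The dynamics give
$$e_{t+1}=A_Ke_t+(s_{t+1}-s_t)(y_{t+1}-\phi_{t+1})+(1-s_t)f_t. \tag{7}$$
We have $\phi_t\in\mathcal T$ by (5), $s_t\le s_{t+1}/\lambda$, and $|s_{t+1}-s_t|\le(1-\lambda)s_{t+1}/\lambda$. Hence, $\|e_t\|\le\gamma s_t$ implies
$$\|e_{t+1}\|\le\big(\sigma\gamma+(1-\lambda)D+\mu\big)s_{t+1}/\lambda=\gamma s_{t+1}.$$
Finally, $z_t=(1-s_t)(y_t,q_t)+s_t(\phi_t,0)+(e_t,0)$ is a convex combination of $(y_t,q_t)$ and a point of $(\mathcal T\times\{0\})\oplus\gamma\mathbb B$. $\square$

**Definition 7.** A pair $(\mathcal G,\mathcal X)$ of compact convex sets is *admissible* if, for some $N\ge1$,

1. $\mathcal S_N\subseteq\mathcal G\subseteq\mathcal Z$ and $0\in\mathcal X\subseteq\mathcal C_N$;
2. $F(x,v)+w\in\mathcal X$ for all $x\in\mathcal X$, $v\in V_{\mathcal G}(x)$, and $w\in\mathcal W$;
3. $V_{\mathcal G}$ is Lipschitz on $\mathcal X$.

For every polytope $\mathcal G$, the map $V_{\mathcal G}$ is Lipschitz on $\operatorname{pr}\mathcal G$ (Hoffman, 1952). Thus, if $\mathcal Z$ is a polytope, then $(\mathcal S_N,\mathcal C_N)$ is admissible for every $N\geq1$.

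### 3.2 The scheme

Fix an admissible pair. The scheme has two ingredients.

*A one-step filter.* We need a Lipschitz map $\pi:\mathcal X\times\mathbb R^m\to\mathbb R^m$ such that $\pi(x,r)\in V_{\mathcal G}(x)$, and $\pi(x,r)=r$ whenever $r\in V_{\mathcal G}(x)$. If $\mathcal G$ is a polytope, the Euclidean projection is such a map, as it is continuous and piecewise affine (Bemporad et al., 2002). In general, we take the Steiner point of
$$V_{\mathcal G}(x)\cap\big(r+2\operatorname{dist}(r,V_{\mathcal G}(x))\,\mathbb B\big).$$
This intersection is Lipschitz in $(r,V_{\mathcal G}(x))$, and the Steiner point is a Lipschitz selection on nonempty compact convex sets (Aubin and Frankowska, 1990, Section 9.4). Let $\ell$ be a Lipschitz constant of $\pi$, and put
$$\Lambda:=1+\ell\|B\|,\qquad h:=\gamma/(2\Lambda^N).$$

*A backup trajectory.* For $x_\tau\in\mathcal X$, we need a causally generated trajectory $(\phi_t,b_t)$, $t\ge\tau$, with the following properties.

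- **(B1)** It stays in $\mathcal G$, its states lie in $\mathcal X$, and $\|\phi_\tau-x_\tau\|\le h$.
- **(B2)** For $t\ge\tau+N$, we have $\phi_t\in\mathcal T$ and $b_t=0$.
- **(B3)** The pair $(\phi_t,b_t)$ is Lipschitz in $x_\tau$, uniformly in $t$ and $w$.

To construct it, choose a finite $h/2$-net $\{a_i\}\subseteq\mathcal X$. From each $a_i$, run a controller that stays in $\mathcal S_N$, reaches $\mathcal T$ within $N$ steps, and applies zero afterwards. Average these trajectories with the weights
$$\beta_i(x_\tau)=\frac{(h-\|x_\tau-a_i\|)_+}{\sum_j(h-\|x_\tau-a_j\|)_+}.$$
Convexity gives (B1) and (B2). Only the weights depend on $x_\tau$, and they are Lipschitz because the denominator is at least $h/2$. This gives (B3).

> **Algorithm 1: Competitive reference governor**
>
> Given a block length $H>N$, simulate the ungoverned state $\xi_t$ throughout.
>
> At each time $\tau\in\{0,H,2H,\dots\}$, start a backup trajectory for $x_\tau$ and set
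> $$y_\tau=\Pi_{\mathcal X}(\xi_\tau),\qquad s=\frac{\|x_\tau-y_\tau\|}{h+\|x_\tau-y_\tau\|}.$$
> At each time $t=\tau,\dots,\tau+H-1$:
>
> **Target:** $\quad q_t=\pi(y_t,r_t)$, and $y_{t+1}=F(y_t,q_t)+w_t$ once $w_t$ is known.
>
> **Weight:** $\quad s_t=s\,\lambda^{(t-\tau-N)_+}$.
>
> **Control input:** $\quad v_t=\pi\big(x_t,\,(1-s_t)q_t+s_tb_t\big),\qquad u_t=v_t+Kx_t$.

The target is a feasible trajectory that is restarted near the ungoverned one in every block. It may run along the constraint boundary, where an error cannot be corrected directly. The governor therefore first moves inward, by an amount proportional to the error, and then uses the margin gained to close in. This resembles the radial strategy in the lion and man problem (Littlewood, 1953). Keeping track of the ungoverned response is an idea from anti-windup design (Teel and Kapoor, 1997).

If $\mathcal Z$ is a polytope, the net is unnecessary. Start at $\phi_\tau=x_\tau$, let $b_{\tau+j}$ be the element of least norm in $V_{\mathcal S_{N-j}}(\phi_{\tau+j})$ for $j<N$, and apply zero afterwards. These laws are Lipschitz, so (B1)–(B3) hold. For the pair $(\mathcal S_N,\mathcal C_N)$, the algorithm then needs at most three quadratic programs in $m$ variables per step, and one projection per block.

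## 4. Theoretical analysis

Assumptions 1 and 2 hold throughout this section. We begin with feasibility.

**Lemma 8.** Algorithm 1 is well defined, ensures $z_t\in\mathcal G$ for all $t$, and is transparent on $\mathcal G$.

*Proof.* The set $V_{\mathcal G}(x)$ is nonempty for $x\in\mathcal X\subseteq\operatorname{pr}\mathcal S_N$. By item 2 of Definition 7, $x_t$ and $y_t$ remain in $\mathcal X$. The definition of $\pi$ then gives $z_t\in\mathcal G$.

Suppose that $\zeta_0,\dots,\zeta_T\in\mathcal G$, so that $\xi_t\in\mathcal X$ for $t\le T$. If $x_\tau=\xi_\tau$ at the start of a block, then $y_\tau=x_\tau$ and $s=0$. Hence, $v_t=q_t=r_t$ in that block for $t\le T$. The claim follows by induction over the blocks. $\square$

The central step is to show that each block is a contraction.

**Lemma 9.** There is $H>N$ such that, for any fixed commands, disturbances, and $\xi_\tau$, the map $x_\tau\mapsto x_{\tau+H}$ is Lipschitz on $\mathcal X$ with constant $1/2$.

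*Proof.* Continue the block indefinitely, without a restart. The target $(y,q)$ does not depend on $x_\tau$. Put
$$(\hat x_t,\hat v_t):=(1-s_t)(y_t,q_t)+s_t(\phi_t,b_t),\qquad e_t:=x_t-\hat x_t.$$
By convexity, $\hat x_t\in\mathcal X$ and $\pi(\hat x_t,\hat v_t)=\hat v_t$.

We first show that the filter in the control input is inactive after $N$ steps. Since $(1-s)\|x_\tau-y_\tau\|=hs$, property (B1) gives $\|e_\tau\|\le2hs$. Up to time $\tau+N$ the weight is constant, so $(\hat x,\hat v)$ is a trajectory. Thus, for $t<\tau+N$,
$$\|e_{t+1}\|=\big\|A_Ke_t+B\big(\pi(x_t,\hat v_t)-\pi(\hat x_t,\hat v_t)\big)\big\|\le\Lambda\|e_t\|.$$
It follows that $\|e_{\tau+N}\|\le2h\Lambda^Ns=\gamma s$. By (B2), Lemma 6 applies from time $\tau+N$ with $f_t=0$. It shows that the inputs $\hat v_t$ keep the system in $\mathcal G$. By induction, $v_t=\hat v_t$ for all $t\ge\tau+N$.

Next, let $g_t:=s(\phi_t-y_t)$. For $t=\tau+N+j$ with $j\ge0$, equation (7) yields
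$$x_t=y_t+\lambda^jg_t+e_t,\qquad e_{t+1}=A_Ke_t+(1-\lambda)\lambda^jg_{t+1}. \tag{8}$$
The weight $s$ is $1/h$-Lipschitz in $x_\tau$. By (B3) and boundedness, $g_t$, $\hat x_t$, and $\hat v_t$ are uniformly Lipschitz in $x_\tau$. So is $e_{\tau+N}$, which results from $N$ Lipschitz updates. Let $c$ be a common Lipschitz constant. It depends neither on $t$ nor on the target and the disturbances. By (8), $x_\tau\mapsto x_{\tau+N+j}$ has Lipschitz constant at most
$$c\Big(\lambda^j+\sigma^j+(1-\lambda)\sum_{i=0}^{j-1}\sigma^{j-1-i}\lambda^i\Big)\le c\Big(2+\frac{1-\lambda}{\lambda-\sigma}\Big)\lambda^j.$$
Choose $j\ge1$ such that this is at most $1/2$, and set $H=N+j$. $\square$

**Theorem 10.** Let $(\mathcal G,\mathcal X)$ be admissible, and choose $H$ as in Lemma 9. There are $C>0$ and $\rho\in(0,1)$ such that the outputs of Algorithm 1 for any two command sequences, under the same disturbances, satisfy
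$$\|v_t-v'_t\|\le C\sum_{j=0}^t\rho^{\,t-j}\|r_j-r'_j\|. \tag{9}$$
Moreover, Algorithm 1 is $\big(1+\frac{C}{1-\rho}\big)$-competitive on $\mathcal G$ in every $\ell_p$, $1\le p\le\infty$.

*Proof.* Let $\Delta_j:=\|r_j-r'_j\|$. Within a block, $v_t$ and $x_{t+1}$ are obtained from $(x_\tau,\xi_\tau,r_\tau,\dots,r_t)$ by a bounded number of Lipschitz maps and products of bounded Lipschitz functions. Together with Lemma 9, this gives a constant $c$, independent of $w$, such that
$$\begin{aligned}
\|x_{\tau+H}-x'_{\tau+H}\|&\le\tfrac12\|x_\tau-x'_\tau\|+c\|\xi_\tau-\xi'_\tau\|+c\sum_{j=\tau}^{\tau+H-1}\Delta_j,\\
\|v_t-v'_t\|&\le c\|x_\tau-x'_\tau\|+c\|\xi_\tau-\xi'_\tau\|+c\sum_{j=\tau}^{t}\Delta_j.
\end{aligned}$$
Furthermore, $x_0=x_0'$ and $\|\xi_\tau-\xi'_\tau\|\le\|B\|\sum_{j<\tau}\sigma^{\tau-1-j}\Delta_j$. Iterating the first inequality and inserting it into the second proves (9) for any $\rho\in(\max\{\sigma,2^{-1/H}\},1)$.

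Now let $z^*$ be as in Definition 4 and choose $r'=v^*$. Transparency gives $v'=v^*$ up to time $T$. By (9) and Young's inequality,
$$\|v-v^*\|_{p,T}\le\tfrac{C}{1-\rho}\|r-v^*\|_{p,T}. \tag{10}$$
The triangle inequality yields (4). $\square$

For the converse, we need to know what can be achieved in hindsight. The next lemma is an error bound of Slater type (compare Robinson, 1975), with a constant that does not depend on the horizon.

**Lemma 11.** There is a constant $c_1$ such that the following holds for all $p$ and all compact convex $\mathcal G$ satisfying (6). Every governor that is $\Gamma$-competitive in $\ell_p$ on $\mathcal G$ satisfies
$$\|z-\zeta\|_{p,T}\le c_1\Gamma\|d\|_{p,T},\qquad d_t:=\operatorname{dist}(\zeta_t,\mathcal G). \tag{11}$$
In particular, it is transparent on $\mathcal G$.

*Proof.* Let $(y_t,q_t):=\Pi_{\mathcal G}(\zeta_t)$, $\phi_0:=0$, and
$$s_t:=\min\Big\{1,\,M\sum_{j=0}^T\lambda^{|t-j|}d_j\Big\},\qquad M:=\max\Big\{\frac{\|F\|+1/\lambda}{\mu},\frac1\gamma\Big\}.$$
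We check the hypotheses of Lemma 6 on $[0,T]$. Clearly, $\lambda s_t\le s_{t+1}\le s_t/\lambda$. Since $\zeta$ is a trajectory, $\|f_t\|\le\|F\|d_t+d_{t+1}$, which is at most $\mu s_t$ unless $s_t=1$. In both cases, $(1-s_t)\|f_t\|\le\mu s_t$. Likewise, $\|e_0\|=(1-s_0)\|y_0\|\le(1-s_0)d_0\le\gamma s_0$.

Hence, $v^*_t:=(1-s_t)q_t$ generates a trajectory in $\mathcal G$, and $\|v^*_t-r_t\|\le d_t+Ds_t$. By Young's inequality,
$$\|v^*-r\|_{p,T}\le\Big(1+DM\frac{1+\lambda}{1-\lambda}\Big)\|d\|_{p,T}.$$
The claim follows from (4) and (3). $\square$

For polytopes, the time needed to return to $\mathcal T$ is automatically uniform.

**Lemma 12.** If $\mathcal Z$ is a polytope and $\mathcal X^\star$ contains no trapped state, then $\mathcal X^\star\subseteq\mathcal C_N$ for some $N$.

*Proof.* Define $\mathcal C'_k$ and $\mathcal D_k$ by the same recursion as $\mathcal C_k$, starting from $\mathcal C'_0=\mathcal T'$ and $\mathcal D_0=\mathbb R^n$. By monotonicity of $Q$, we have $\mathcal C_k\subseteq\mathcal C'_{k+1}$, $\mathcal C'_k\subseteq\mathcal D_k$, and $\operatorname{pr}\mathcal S\subseteq\mathcal D_k$. We claim that there are $\epsilon_k>0$ with
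$$\mathcal D_k\cap(\mathcal C'_k\oplus\epsilon_k\mathbb B)\subseteq\mathcal C_k. \tag{12}$$
For $k=0$, this follows from (5). Assume it for $k$, and let $x\in\mathcal D_{k+1}$ and $z'=(x',v')\in Q(\mathcal C'_k)$. The polytope $Q(\mathcal D_k)$ contains $z'$ and has Lipschitz slices. Thus, it contains some $z=(x,v)$ with $\|z-z'\|\le\ell_k\|x-x'\|$, where $\ell_k$ depends only on $k$. If $\|F\|\ell_k\|x-x'\|\le\epsilon_k$, then every $Fz+w$ belongs to the left-hand side of (12). Hence, $x\in\mathcal C_{k+1}$, which proves the claim.

Every point of $\mathcal X^\star$ lies in some $\mathcal C'_k$. By (12), it has a neighborhood in $\mathcal X^\star$ that is contained in $\mathcal C_k$. Compactness of $\mathcal X^\star$ completes the proof. $\square$

We can now state the main result.

**Theorem 13.** The following statements are equivalent.

- **(a)** For some $p\in[1,\infty]$ and $\Gamma<\infty$, some governor is $\Gamma$-competitive in $\ell_p$ on $\mathcal S$.
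- **(b)** We have $\mathcal X^\star\subseteq\mathcal C_N$ for some $N$, and $V_{\mathcal S}$ is Lipschitz on $\mathcal X^\star$.
- **(c)** Some governor is transparent on $\mathcal S$ and satisfies (9).

If $\mathcal Z$ is a polytope, they are also equivalent to:

- **(d)** The set $\mathcal X^\star$ contains no trapped state.

The governor in (c) can be taken to be Algorithm 1. It is competitive on $\mathcal S$ in all $\ell_p$ with one constant.

*Proof.* **(c) ⇒ (a).** The derivation of (10) uses only transparency and (9), and it holds for all $p$.

**(a) ⇒ (b).** Let $x$ be visited at time $\tau$. Before time $\tau$, use the inputs and disturbances of the corresponding safe trajectory as commands and disturbances. Then $d_t=0$ for $t<\tau$, and $x_\tau=\xi_\tau=x$ by Lemma 11. We continue the commands in two ways.

First, let $(x',v')\in\mathcal S$ and choose $r_\tau=v'$. Then $d_\tau\le\|x-x'\|$. Since $v_\tau\in V_{\mathcal S}(x)$, inequality (11) with $T=\tau$ gives
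$$\operatorname{dist}(v',V_{\mathcal S}(x))\le c_1\Gamma\|x-x'\|.$$
By compactness of $\mathcal S$, this extends to all $x\in\mathcal X^\star$. Hence, $V_{\mathcal S}$ is Lipschitz on $\mathcal X^\star$.

Second, fix an integer $k\geq1$. Let $(y_t,q_t)$ be a causally generated trajectory in $\mathcal S$ with $y_\tau=x$. Let $\phi_{t+1}=A_K\phi_t+w_t$ with $\phi_\tau=0$. For $t\ge\tau$, choose
$$s_t=\min\{1,(t-\tau)/k\},\qquad r_t=(1-s_t)q_t.$$
The error $e_t=\xi_t-(1-s_t)y_t-s_t\phi_t$ obeys (7) with $e_\tau=0$ and $f_t=0$. Therefore,
$$d_t\le\|e_t\|\le\vartheta:=\frac{D}{k(1-\sigma)}.$$
With $T=\tau+2k-1$, inequality (11) gives $\|z-\zeta\|_{p,T}\le c_1\Gamma(2k)^{1/p}\vartheta$. Thus, $\|x_t-\xi_t\|\le2c_1\Gamma\vartheta$ at one of the $k$ times $t\in[\tau+k,T]$. At that time $s_t=1$, so
$$\|x_t-\phi_t\|\le(2c_1\Gamma+1)\vartheta.$$
Choose $k$, independently of $x$, such that the right-hand side is at most $\gamma$. Then $x_t\in\mathcal C_1$.

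The governor and the command generator together form a causal controller. It steers $x$ into $\mathcal C_1$ within $2k-1$ steps for all disturbances, so $x\in\mathcal C_{2k}$. Since this set is closed, $\mathcal X^\star\subseteq\mathcal C_{2k}$.

**(b) ⇒ (c).** By Lemma 8 and Theorem 10, it suffices to show that $(\mathcal S,\mathcal X^\star)$ is admissible. Only item 2 of Definition 7 needs proof. Let $x\in\mathcal X^\star$, $v\in V_{\mathcal S}(x)$, and $w\in\mathcal W$. Choose visited states $x^i\to x$ and, by Lipschitz continuity, $v^i\in V_{\mathcal S}(x^i)$ with $v^i\to v$. The states $F(x^i,v^i)+w$ are visited, so their limit lies in $\mathcal X^\star$.

**(b) ⇒ (d)** is immediate.

**(d) ⇒ (c).** By Lemma 12, $\mathcal X^\star\subseteq\mathcal C_N$. If $z$ lies on a safe trajectory, then all states $Fz+w$ are visited, and hence $z\in\mathcal S_{N+1}$. Transparency on $\mathcal S_{N+1}$ therefore implies transparency on $\mathcal S$. Apply Lemma 8 and Theorem 10 to the admissible pair $(\mathcal S_{N+1},\mathcal C_{N+1})$. $\square$

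We now return to time-varying costs $L_t(z)$. The next result covers two situations:

- Condition (b) holds and $\mathcal G=\mathcal S$. The benchmark then consists of all safe trajectories.
- The set $\mathcal Z$ is any polytope and $\mathcal G=\mathcal S_N$ for an arbitrary $N$. The benchmark then includes every robust predictive controller with horizon $N$ and terminal set $\mathcal T$, even one that knows all costs in advance.

**Corollary 14.** Run Algorithm 1 with an admissible pair $(\mathcal G,\mathcal X)$ and $H$ as in Lemma 9. Let $z^*$ be any trajectory in $\mathcal G$ with $x^*_0=0$. The following holds with constants $\kappa$ and $C'$ that do not depend on $T$, $r$, $w$, or $z^*$.

(i) If the $L_t$ are $l_L$-Lipschitz on $\mathbb R^{n+m}$ and $\tilde L_t:=L_t+\kappa\,l_L\operatorname{dist}(\cdot,\mathcal G)$, then
$$\sum_{t=0}^T\big(L_t(z_t)-L_t(z^*_t)\big)\le\sum_{t=0}^T\big(\tilde L_t(\zeta_t)-\tilde L_t(z^*_t)\big). \tag{13}$$

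(ii) Fix $p\in[1,\infty)$ and $0<\alpha\le\bar\alpha$. Suppose that
$$\alpha\|z-\omega_t\|^p\le L_t(z)-m_t\le\bar\alpha\|z-\omega_t\|^p$$
on $\mathcal Z$, for some $m_t\ge0$ and arbitrary points $\omega_t=(\theta_t,\eta_t)$. Then
$$\sum_{t=0}^TL_t(z_t)\le C'\sum_{t=0}^TL_t(z^*_t)+C'\sum_{t=0}^T\|r_t-\eta_t\|^p. \tag{14}$$

*Proof.* (i) Let $\Gamma$ be the ratio from Theorem 10 and $\kappa:=c_1\Gamma$. By (11) with $p=1$, we have $\sum_tL_t(z_t)\le\sum_t\tilde L_t(\zeta_t)$. Moreover, $\tilde L_t=L_t$ on $\mathcal G$.

(ii) By (3) and (10), there is a constant $c$ with
$$\|z-z^*\|_{p,T}\le c\|r-v^*\|_{p,T}\le c\|r-\eta\|_{p,T}+c\|z^*-\omega\|_{p,T}.$$
Add $\|z^*-\omega\|_{p,T}$ to obtain a bound on $\|z-\omega\|_{p,T}$. Then take $p$-th powers and use the bounds on $L_t$. $\square$

By (13), any unconstrained online controller can be run on the simulated trajectory $\zeta$ with the costs $\tilde L_t$, which are convex if the $L_t$ are. The real system then inherits its regret bound against all comparators that stay in $\mathcal G$, and it never violates a constraint. This applies, for example, to the bounds of Agarwal et al. (2019) and Xu (2026). The comparators need no safety margin.

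Inequality (13) also recovers the path length bound of Nonhoff et al. (2023). Let $\mathcal W=\{0\}$, assume (b), and let $\omega_t=(\theta_t,\eta_t)$ be any steady states in $\mathcal Z$. They lie in $\mathcal S$, and the proof of (13) uses nothing else about $z^*$. For $r_0=0$ and $r_t=\eta_{t-1}$, stability of $A_K$ bounds $\|\zeta-\omega\|_{1,T}$ by a multiple of $\|\eta_0\|+\sum_t\|\eta_t-\eta_{t-1}\|$. The regret obeys the same bound, without tightening the set of steady states.

Part (ii) with $p=2$ covers nonnegative, strongly convex, smooth costs. If $L_t$ is revealed after acting, the choice $r_t=\eta_{t-1}$ adds only a squared path length. If it is revealed before acting, $r_t=\eta_t$ gives a constant competitive ratio with no additive term. Condition (b) is also necessary for such a ratio against all safe trajectories: by (3), a controller that achieves it for the costs $\|z-\zeta_t\|^2$ satisfies (a).

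It remains to consider the systems that violate (b). For $0<\epsilon\le\gamma$, let $\mathcal S^\epsilon:=\mathcal S\ominus\epsilon\mathbb B$, which satisfies (6). Let $\Gamma_p(\epsilon)$ be the infimum of the competitive ratios in $\ell_p$ on $\mathcal S^\epsilon$.

**Theorem 15.** Let $p\in[1,\infty]$.

(i) We have $\Gamma_p(\epsilon)=O\big(\epsilon^{-1}\log^{1/p}(1/\epsilon)\big)$ as $\epsilon\to0$.

(ii) Let $\mathcal W=\{0\}$, let $\mathcal Z$ be a polytope, and let $A_K$, $B$, and the facet normals of $\mathcal Z$ be rational. If $\mathcal X^\star$ contains a trapped state, then $\limsup_{\epsilon\to0}\epsilon\,\Gamma_p(\epsilon)>0$.

*Proof.* We first describe a *retreat*. Suppose that the state equals $(1-s)y+s\phi$ with $y\in\operatorname{pr}\mathcal S$, $\phi\in\mathcal T$, and $s\in(0,1]$. Continue $y$ causally in $\mathcal S$, and apply Lemma 6 with $\mathcal G=\mathcal S$ and the weights $\min\{1,s\lambda^{-j}\}$, $j\ge0$. Once the weight equals one, the current pair lies in $\mathcal S_1$, so the next state lies in $\mathcal T$. This takes at most $2+\log s/\log\lambda$ steps.

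**(i)** The governor works in epochs, each starting at a time $\tau$ with $x_\tau\in\mathcal T$. Set $s_t=0$ in the first epoch and $s_t=\lambda^{t-\tau}$ in later ones. The governor applies $v_t=(1-s_t)r_t$ as long as this gives $z_t\in\mathcal S^{\epsilon/2}$. At the first failure, it retreats to $\mathcal T$ and starts a new epoch.

A retreat with $s=\epsilon/(2D+\epsilon)$ is always available. If $t=\tau$, take $y=\phi=x_t$. Otherwise, $z_{t-1}\in\mathcal S^{\epsilon/2}$ implies $z':=z_{t-1}/(1-s)\in\mathcal S$, and
$$x_t=(1-s)(Fz'+w_{t-1})+s\,w_{t-1}.$$

Let $z^*$ be a comparator in $\mathcal S^\epsilon$ and $\Delta_t:=\|v^*_t-r_t\|$. By Lemma 6 with $(y,q)=z^*$ and $\phi_\tau=x_\tau$, the inputs $(1-s_t)v^*_t$ would keep the system in $\mathcal S^\epsilon$ from time $\tau$ on. By (3), a failure at time $t$ therefore requires $\Delta_j>\epsilon/(2c_B)$ for some $j\in[\tau,t]$.

If there is no failure up to time $T$, then $v=r$. If there are $J\ge1$ failures, the intervals $[\tau,t]$ are disjoint, so
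$$J^{1/p}\le2c_B\|\Delta\|_{p,T}/\epsilon.$$
Moreover, $\|v_t-r_t\|\le\Delta_t+D\chi_t$, where $\chi_t=1$ during retreats and $\chi_t=s_t$ otherwise. Since $\chi_t\le1$ and $\sum_{t\le T}\chi_t=O(J\log(1/\epsilon))$, the claim follows.

**(ii)** Let $\bar x\in\mathcal X^\star$ be trapped. For $\delta\in(0,1]$, let $k(\delta)$ be the least $k$ with $(1-\delta)\bar x\in\mathcal C_k$. The retreat shows that it is finite.

*Step 1: there are $c>0$ and $\Theta>1$ with*
$$\delta\ge c\,\Theta^{-k(\delta)}. \tag{15}$$
Let $k=k(\delta)$. There is a trajectory $z_0,\dots,z_{k+1}\in\mathcal Z$ from $(1-\delta)\bar x$ with $x_{k+1}\in\mathcal T'$. Write the dynamics, the constraints $z_t\in\mathcal Z$, and the initial condition as linear inequalities in $\nu=(k+2)(n+m)$ variables. The rows can be scaled to integer vectors of norm at most some $\Theta_0\ge1$ that does not depend on $k$. By Cramer's rule and Hadamard's inequality, the inverse of each nonsingular submatrix has entries of modulus at most $\Theta_0^\nu$.

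We use Schrijver (1986, Theorem 10.5). If a system with this property is solvable for two right-hand sides $g$ and $g'$, then each solution for $g$ is within $\nu\Theta_0^\nu\|g-g'\|_\infty$ of a solution for $g'$, in the maximum norm. Our system is solvable for the initial state $\bar x\in\operatorname{pr}\mathcal S$. Thus, some feasible trajectory from $\bar x$ ends within distance $\sqrt n\,\nu\Theta_0^\nu D\delta$ of $\mathcal T'$. It cannot end in $\mathcal T$, because $\bar x$ is trapped. Now (15) follows from (5).

*Step 2: if $\epsilon\,\Gamma_p(\epsilon)\to0$, then for every $R>1$ and all sufficiently small $\delta$,*
$$k(\delta)\le k(R\delta)+1. \tag{16}$$
Put $\epsilon=\gamma\delta$. Since $\gamma\mathbb B\subseteq\mathcal S$, we have $(1-\delta)\mathcal S\subseteq\mathcal S^\epsilon$. Take a governor with ratio $\Gamma=\Gamma_p(\epsilon)+1$ on $\mathcal S^\epsilon$.

Let $x$ be a state visited at time $\tau$ with $\|x-\bar x\|\le\delta$. Before time $\tau$, use the safe inputs that lead to $x$, multiplied by $1-\delta$, as commands. By transparency, $x_\tau=\xi_\tau=(1-\delta)x$. Let $k=k(R\delta)$, and let $(y_t,q_t)$ be a trajectory in $\mathcal S$ with $y_\tau=(1-R\delta)\bar x$ and $y_{\tau+k}\in\mathcal T$. Choose $r_t=(1-\delta)q_t$ for $t\ge\tau$. Then
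$$\operatorname{dist}(\zeta_t,\mathcal S^\epsilon)\le\|\xi_t-(1-\delta)y_t\|\le\sigma^{t-\tau}(1+RD)\delta.$$
By (11),
$$\operatorname{dist}(x_{\tau+k},\mathcal T)\le\Big(1+\frac{c_1\Gamma}{1-\sigma}\Big)(1+RD)\delta.$$
Since $\Gamma\delta\to0$, this is at most $\gamma$ for small $\delta$. Then $x_{\tau+k}\in\mathcal C_1$, and hence $(1-\delta)x\in\mathcal C_{k+1}$. Letting $x\to\bar x$ proves (16).

Iterating (16) from a small $\delta_0$ gives $k(R^{-j}\delta_0)\le k(\delta_0)+j$ for all $j$. For $R>\Theta$, this contradicts (15). $\square$

For undisturbed polytopic problems with rational data, there is thus a gap. Either the ratio is bounded with no margin at all, or it is not $o(1/\epsilon)$.

## 5. Examples

All examples have $\mathcal W=\{0\}$. Consider first
$$x_{t+1}=2x_t+u_t,\qquad|u_t|\le1,\qquad|x_t|\le X,$$
with $K=-5/4$, so that $A_K=3/4$. If $X\ge1$, the state $x=1$ is visited and trapped, so no governor is competitive on $\mathcal S$. If $X<1$, the saturated deadbeat law steers every state to the origin, so Algorithm 1 is competitive on $\mathcal S$.

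The scalar reference governor and the usual safety filters decide whether to pass a command from $(x_t,r_t)$ alone. This rules out competitiveness.

**Proposition 16.** Let $X=3/4$. If the decision whether $v_t=r_t$ depends only on $(x_t,r_t)$, then the governor is not competitive on $\mathcal S$ in any $\ell_p$.

*Proof.* Suppose that it is competitive, and hence transparent. Every state in $[-X,X]$ is visited at time one. Therefore, the governor passes every command with $(x_t,r_t)\in\mathcal S$, that is, every command that gives $|u_t|\le1$ and $|x_{t+1}|\le3/4$.

The periodic trajectory with $x^*=(0,\frac12,0,\frac12,\dots)$ and $v^*=(\frac12,-\frac38,\frac12,-\frac38,\dots)$ is safe. Let $r=v^*$, except that $r_0=\frac12+\delta$ with $0<\delta\le\frac14$. The intervention in hindsight is at most $\delta$.

Put $e_t=x_t-x^*_t$, so that $e_1=\delta$. At odd times $u^*_t=-1$, so $u_t\ge-1$ forces $e_{t+1}\ge2e_t$. At even times with $0<e_t\le\frac13$, the command is passed, and $e_{t+1}=\frac34e_t$. Thus, the error grows by a factor of at least $3/2$ per period until it exceeds $1/3$.

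We have $|\xi_t-x^*_t|\le\delta$ and $|x_t-\xi_t|\le4\max_{j<t}|v_j-r_j|$. Hence, the ratio is at least $(\frac13-\delta)/(4\delta)$, which is unbounded as $\delta\to0$. $\square$

In this example, a competitive governor must therefore sometimes modify a command that is safe at the current time.

Next, consider the double integrator $x^1_{t+1}=x^1_t+x^2_t$, $x^2_{t+1}=x^2_t+u_t$, with symmetric box constraints on both states and the input. From every state in $\operatorname{pr}\mathcal S$, braking to rest as fast as possible satisfies the constraints. From rest, the system can move slowly to the origin. Hence, no state is trapped, and Theorem 13 applies for all values of the bounds.

Finally, the Lipschitz condition in (b) cannot be omitted for curved constraints. For $x_{t+1}=v_t$ with $x_t^2+v_t^2\le1$, every state in $[-1,1]$ is visited and can be steered to the origin in one step. However, $V_{\mathcal S}(x)=[-\sqrt{1-x^2},\sqrt{1-x^2}]$ is not Lipschitz, so no governor is competitive on $\mathcal S$.

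## 6. Conclusion

We have characterized the constrained linear systems for which a causal governor matches every safe controller, chosen in hindsight, up to a constant factor. For polytopic constraints, the only obstruction is a trapped state. In its absence, hard constraints reduce to an exact penalty, also under disturbances and without tightening.

The constants in our construction are not optimized and can be very large. The lower bound in Theorem 15 is proved only for undisturbed systems with rational data, and a logarithmic gap to the upper bound remains for finite $p$. Closing this gap and computing the best ratio for a given system are open problems.
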